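\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dia}{\delta^{dia}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}

\title{Parsimonious Labeling with an Optimal Multiplicative Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the best multiplicative bound that an efficient algorithm can achieve for parsimonious labeling. Let $k$ be the number of labels, $\cM$ the size of the largest clique, and $m=\min(\cM,k)$. Dokania and Kumar gave a move making algorithm with bound $O(mk\log k)$, and a reduction to metric labeling gives $O(\cM\log k)$. We obtain $O(m\log k/\log m)$ for every diversity, using graph cuts as the only optimization routine. Our algorithm has three steps. First, it samples a hierarchical clustering of the labels. Second, it replaces each clique potential by a weighted sum of entropies of label histograms, one for each level. Third, it minimizes the new energy with a constant multiplicative bound by hierarchical fusion. When $\cM\ge k$, a single minimum cut gives the bound $4(k-1)$. We also prove a matching Unique Games lower bound for every $\cM$ and $k$, which holds already for diameter diversities.
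\end{abstract}

\section{Introduction}

In a labeling problem, each of a set of variables must receive one of $k$ labels so as to minimize an energy. The energy is a sum of unary potentials and clique potentials. In metric labeling~\cite{BVZ,KT}, the cliques are pairs and pay the distance between their two labels. Dokania and Kumar~\cite{DK} introduced \emph{parsimonious labeling}, in which a clique may have any size and pays the \emph{diversity} of the set of labels that it uses.

Let $\cM$ be the size of the largest clique and let $m=\min(\cM,k)$. The main theorem of~\cite{DK} is a multiplicative bound of $O(mk\log k)$ for arbitrary diversities. Its three factors come from three separate approximations. The diversity is replaced by a diameter, the metric is replaced by a tree, and the tree problem is solved by expansion moves. It is natural to ask how much of this loss is necessary.

We show that the answer is
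\[
\Theta\!\left(\frac{m\log k}{\log m}\right).
\]
Theorem~\ref{thm:main} achieves this bound in randomized polynomial time. Theorem~\ref{thm:hard} shows that it cannot be improved by more than a constant factor for any $\cM$ and $k$. For pairwise cliques the expression is the familiar $\Theta(\log k)$. For $m\ge k^{\epsilon}$ it is $O(m/\epsilon)$, so general diversities are then harder than the $P^n$ Potts model by only a constant factor.

The algorithm rests on a surrogate energy. If a clique of $n$ variables uses $t$ labels, then $n/\ln n$ times the entropy of its label histogram lies between $t-1$ and $(n/\ln n)\ln t$. The lower estimate lets the entropy pay for any diversity. The upper estimate involves only the logarithm of the number of labels, and this quantity behaves well in a random hierarchical clustering. Moreover, expansion moves minimize entropies with a constant multiplicative bound, whatever the clique size.

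\section{Related Work}

Kleinberg and Tardos~\cite{KT}, combined with the tree embedding of Fakcharoenphol et al.~\cite{FRT}, give the bound $O(\log k)$ for metric labeling. Kumar and Koller~\cite{KK} match it by hierarchical graph cuts, and Delong et al.~\cite{Delong} use hierarchical fusion for label costs. Dokania and Kumar~\cite{DK} combine this scheme with the moves of Kohli et al.~\cite{P3}. Besides their general bound, they state the bound $O(m\log k)$ for diameter diversities. Pansari and Kumar~\cite{PK} treat the special case of truncated convex distances. For arbitrary diversities, one can also replace each clique by a star of pairwise terms. This loses a factor $\cM-1$ by~\eqref{eq:sandwich} below, and so gives $O(\cM\log k)$. We know of no better earlier bound. Ours improves on the last two general-metric bounds by a factor of order at least $\log m$, and on the main theorem of~\cite{DK} by a factor of order $k\log m$.

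Several of our tools come from earlier work. The fusion scheme is that of~\cite{KK,Delong,DK}. Running local search on a surrogate objective goes back to Khanna et al.~\cite{KMSV}, and entropy has been used as a clique potential in collective inference~\cite{GSD}. Our random partitions are those of C\u{a}linescu et al.~\cite{CKR}, with a telescoping argument as in~\cite{FRT}. Jozefiak and Shepherd~\cite{JS} embed diameter diversities into $\ell_1$, and Filtser~\cite{Filtser} studies partitions in which small balls meet few clusters. For the partition of~\cite{CKR}, Bandyapadhyay and Varadarajan~\cite{BV} show that the expected number of clusters meeting a small ball can be polynomially large. We bound its expected logarithm. For very large cliques we use a variant of Matou\v{s}ek's embedding into the line~\cite{Mat}, together with Ishikawa's graph construction~\cite{Ish}.

Two lower bounds were known under the Unique Games Conjecture~\cite{Khot}. The integrality gap of Karloff et al.~\cite{KKMR} and the reduction of Manokaran et al.~\cite{MNRS} give $\Omega(\log k)$. Mirzakhani and Vondr\'ak~\cite{MV}, proving a conjecture of Ene and Vondr\'ak~\cite{EV}, obtain $m-1-\epsilon$ for the $P^n$ Potts model. Together these give $\Omega(m+\log k)$. Our gap instance combines the expander metrics of~\cite{KKMR} with the multisets of~\cite{EV,MV}, in such a way that the two losses multiply up to the factor $\log m$. The passage from a gap to hardness follows~\cite{MNRS,EVW}. A proof of the Unique Games Conjecture was recently released~\cite{UG}.

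\section{Preliminaries}

\paragraph{Diversities.} Let $\cL$ be a set of $k\ge2$ labels.

\begin{definition}[\cite{BT}]
A diversity is a monotone function $\delta$ from the subsets of $\cL$ to $[0,\infty)$ that vanishes exactly on sets of size at most one, and satisfies $\delta(\Gamma_1\cup\Gamma_3)\le\delta(\Gamma_1\cup\Gamma_2)+\delta(\Gamma_2\cup\Gamma_3)$ whenever $\Gamma_2\neq\emptyset$.
\end{definition}

Its induced metric is $d(a,b)=\delta(\{a,b\})$. The diameter diversity of $d$ is $\dia(\Gamma)=\max_{a,b\in\Gamma}d(a,b)$. If $T$ is any tree whose vertices are labels and include $\Gamma$, then
\begin{equation}\label{eq:sandwich}
\dia(\Gamma)\le\delta(\Gamma)\le\sum_{ab\in T}d(a,b).
\end{equation}
The first inequality is monotonicity. The second follows by building $T$ one leaf at a time and applying the triangle inequality.

\paragraph{The labeling problem.} We are given a set $\cV$ of variables, real unary potentials $\theta_i$, and a family $\cC$ of cliques $c\subseteq\cV$ with $2\le|c|\le\cM$ and weights $w_c\ge0$. For a labeling $x\in\cL^{\cV}$, let $\Gamma(x_c)$ be the set of labels used on $c$. The energy to be minimized is
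\[
E(x)=\theta(x)+\sum_{c\in\cC}w_c\,\delta(\Gamma(x_c)),\qquad \theta(x)=\sum_{i\in\cV}\theta_i(x_i).
\]
By rescaling $\delta$ and the weights, we assume that the smallest distance between distinct labels is $1$. Let $J\ge1$ be the least integer with $2^J>\dia(\cL)$. Polynomial time means a number of arithmetic operations, logarithms included, that is polynomial in $|\cV|$, $|\cC|$, $k$ and $J$.

\paragraph{Multiplicative bound.} An algorithm has multiplicative bound $B$ if its output $\hat x$ satisfies
\[
\Ex\,E(\hat x)\le\theta(x^*)+B\sum_{c}w_c\,\delta(\Gamma(x^*_c)),
\]
where $x^*$ is optimal and the expectation is over the random choices of the algorithm. For non-negative unary potentials and $B\ge1$, such an algorithm is a $B$-approximation.

\paragraph{Concave functions and graph cuts.} We use the following standard construction~\cite{Robust}. A concave function of $s\in\{0,\dots,n\}$ is an affine function plus a non-negative combination of the functions $\min(s,r)$. Let $U$ denote the source side of a cut. The term $\min(|U\cap S|,r)$ is represented by one auxiliary vertex, with a unit arc from each element of $S$ and an arc of capacity $r$ to the sink. Hence a linear function of $U$ plus a sum of concave functions of cardinalities $|U\cap S|$ is minimized by one minimum cut.

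\section{The Hierarchical Entropy Model}

\paragraph{Entropy of a histogram.} Let $z$ be a map on a finite set $S$, and suppose that it takes the value $a$ exactly $n_a$ times. Define
\[
h(z;S)=\sum_{a:\,n_a>0}n_a\ln\frac{|S|}{n_a}.
\]
This is $|S|$ times the entropy of $z_i$ for a uniformly random $i\in S$. For a map $z$ on $\cV$ and a set $U\subseteq\cV$, put
\[
H(z;U)=\sum_{c\in\cC}\frac{w_c}{\ln|c|}\,h(z;c\cap U),\qquad H(z)=H(z;\cV).
\]

\paragraph{Hierarchies.} A \emph{hierarchy} is a sequence $\cP_0,\dots,\cP_J$ of partitions of $\cL$, each refining the next, such that $\cP_J=\{\cL\}$ and every cluster of $\cP_j$ has diameter less than $2^j$. In particular, $\cP_0$ consists of singletons. We view the clusters as the nodes of a tree. The children of $p\in\cP_j$ are the clusters of $\cP_{j-1}$ contained in $p$, and equal sets at different levels count as different nodes. Let $N_j(\Gamma)$ be the number of clusters of $\cP_j$ that meet $\Gamma$. For a labeling $x$, let $x^{(j)}$ map each variable $i$ to the cluster of $\cP_j$ containing $x_i$.

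\paragraph{The model.} Set $\ell_0=2$ and $\ell_j=2^j$ for $j\ge1$, so that
\begin{equation}\label{eq:ell}
\ell_0+\dots+\ell_{j-1}=2^j\le2\ell_{j-1}\qquad(j\ge1).
\end{equation}
The \emph{hierarchical entropy model} is the energy
\[
F(x)=\theta(x)+\Phi(x),\qquad \Phi(x)=\sum_{j=0}^{J-1}\ell_jH(x^{(j)}).
\]
We also need its restriction to a set $U$ of variables,
\[
F(x;U)=\sum_{i\in U}\theta_i(x_i)+\sum_{j=0}^{J-1}\ell_jH(x^{(j)};U),
\]
which depends only on the labels of the variables in $U$.

\section{The Hierarchical Move Making Algorithm}

We first minimize the hierarchical entropy model for a given hierarchy. We then use it to solve the parsimonious labeling problem.

\subsection{The Algorithm for the Hierarchical Entropy Model}

The algorithm computes, for every node $p$, a labeling $x^p$ of all the variables by labels in $p$. At a leaf there is only one such labeling.

\paragraph{Fusing the children.} At an internal node, every variable copies its label from one of the children. For a child $q$, a \emph{$q$-expansion} of the current labeling $x$ on a set $U$ replaces $x_i$ by $x^q_i$ for all $i\in U$. We show in the Appendix that the best $q$-expansion for $F$ is found by one minimum cut.

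\paragraph{Bounding the number of moves.} To ensure fast convergence we use a threshold $\Lambda\ge0$. A clique is \emph{heavy} at level $j$ if $2^jw_c>\Lambda$. The \emph{blocks} at level $j$ are the connected components of the hypergraph on $\cV$ formed by the heavy cliques, including its isolated variables. Blocks move as a whole, and moves with a small gain are ignored. Algorithm~\ref{alg:fuse} tries every relevant threshold.

\begin{algorithm}[t]
\caption{Move making for the hierarchical entropy model}\label{alg:fuse}
\begin{algorithmic}[1]
\FOR{each $\Lambda\in\{0\}\cup\{2^jw_c:1\le j\le J,\ c\in\cC\}$}
\STATE For each leaf $p=\{a\}$, let $x^p$ be the constant labeling $a$.
\FOR{$j=1,\dots,J$ and each $p\in\cP_j$}
\STATE On each level-$j$ block $K$, set $x^p=x^q$ for a child $q$ that minimizes $F(x^q;K)$.
\STATE While some $q$-expansion on a union of level-$j$ blocks decreases $F(x^p)$ by more than $\Lambda/(kJ)$, apply it.
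\ENDFOR
\STATE Record the labeling at the root.
\ENDFOR
\RETURN the recorded labeling with the smallest value of $F$.
\end{algorithmic}
\end{algorithm}

\paragraph{Multiplicative bound.} The bound depends neither on the clique sizes nor on the number of labels.

\begin{theorem}\label{thm:entropy}
Algorithm~\ref{alg:fuse} runs in polynomial time. Its output $\hat x$ satisfies $F(\hat x)\le\theta(y)+8\Phi(y)$ for every labeling $y$.
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\subsection{The Algorithm for Parsimonious Labeling}

Algorithm~\ref{alg:main} treats two cases. If $\cM<k$, it samples a hierarchy and calls Algorithm~\ref{alg:fuse}. If $\cM\ge k$, it arranges the labels on a path $a_1,\dots,a_k$. For a nonempty set $\Gamma$ with first element $a_s$ and last element $a_t$ on this path, let
\[
\sigma(\Gamma)=\sum_{r=s}^{t-1}d(a_r,a_{r+1}).
\]
The energy with $\sigma$ in place of $\delta$ can be minimized exactly. In both cases the algorithm evaluates $\delta$ only on pairs.

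\begin{algorithm}[t]
\caption{Parsimonious labeling}\label{alg:main}
\begin{algorithmic}[1]
\IF{$\cM<k$}
\FOR{$j=0,\dots,J-1$}
\STATE Independently choose a uniform $R_j\in[2^{j-2},2^{j-1})$ and a uniformly random order of $\cL$.
\STATE Assign each label to the first label in this order that is within distance $R_j$ of it. Let $\cQ_j$ be the partition into sets of labels with the same assignment.
\ENDFOR
\STATE Let $\cP_j$ be the common refinement of $\cQ_j,\dots,\cQ_{J-1}$, and let $\cP_J=\{\cL\}$.
\RETURN the output of Algorithm~\ref{alg:fuse} for this hierarchy.
\ELSE
\STATE Order the labels as in Lemma~\ref{lem:line}.
\RETURN a minimizer of $\theta(x)+\sum_cw_c\,\sigma(\Gamma(x_c))$, found by one minimum cut.
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Multiplicative bound.} The following is our main result.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in polynomial time. For every diversity $\delta$ and every labeling $y$, its output satisfies
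\[
\Ex\,E(\hat x)\le\theta(y)+B\sum_{c\in\cC}w_c\,\dia(\Gamma(y_c)),\qquad
B=\begin{cases}136\,\cM\ln k/\ln\cM&\text{if }\cM<k,\\[2pt] 4(k-1)&\text{if }\cM\ge k.\end{cases}
\]
In particular, it has multiplicative bound $136\,m\ln k/\ln m$, where $m=\min(\cM,k)$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. The guarantee is stronger than a multiplicative bound, since the comparison labeling $y$ pays only for its diameters.

\section{Optimality of the Bound}

The dependence on both parameters in Theorem~\ref{thm:main} is best possible.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. Fix $\cM,k\ge2$, let $m=\min(\cM,k)$, and let
\[
1\le B<\max\left\{m-1,\ \frac{m\ln k}{3200\ln m}\right\}.
\]
Then there is a diameter diversity on $k$ labels for which it is NP-hard to approximate parsimonious labeling within a factor $B$, with non-negative unary potentials and cliques of size at most $\cM$.
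\end{theorem}

The proof is in Appendix~\ref{app:three}. The term $m-1$ is due to~\cite{MV}, and the second term is new. The hypothesis is the statement of Theorem~1.1 of the preprint~\cite{UG}, so given that result it can be dropped. By Markov's inequality, a randomized polynomial time algorithm with multiplicative bound $B$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Discussion}

The optimal multiplicative bound for parsimonious labeling is $\Theta(m\log k/\log m)$, and graph cuts attain it. Up to a constant factor, the worst case already occurs for diameter diversities, and nothing is gained in the worst case by evaluating a diversity on sets larger than pairs. Our results are theoretical. We have not optimized the constants or tested the algorithm on vision data. For $\cM\ge k$ the optimal bound lies between $k-1$ and $4(k-1)$, and its exact value remains open.

\appendix
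\section{Proof of Theorems}

\subsection{The Hierarchical Entropy Model: Proof of Theorem~\ref{thm:entropy}}\label{app:one}

Part (c) of the first lemma is the inequality between entropy and extropy~\cite{LSA}. We include a short proof.

\begin{lemma}\label{lem:ent}
Let $z$ be a map on a set $S$ of size $n\ge1$.
\begin{enumerate}
\item[(a)] If $z$ takes $t$ values, then $(t-1)\ln n\le h(z;S)\le n\ln t$.
\item[(b)] If $S_1,\dots,S_t$ are the level sets of another map $z'$ on $S$, then
$0\le h(z;S)-\sum_sh(z;S_s)\le h(z';S)$.
\item[(c)] $\sum_ah(\mathbf 1_{z=a};S)\le2h(z;S)$, where $a$ ranges over the values of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The uniform distribution maximizes entropy, which gives the upper bound. At least $t-1$ values have a multiplicity $s$ with $1\le s\le n/2$. Each of them contributes at least $\ln n$, because $(n/s)^s\ge(n/s)2^{s-1}\ge n$.

(b) The difference is $n$ times the mutual information of $z_i$ and $z'_i$ for uniform $i\in S$. This lies between zero and the entropy of $z'_i$.

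(c) We may assume that $z$ is not constant. Let $\pi_a=n_a/n$. It suffices to show that $\sum_a(1-\pi_a)\ln\frac1{1-\pi_a}\le\sum_b\pi_b\ln\frac1{\pi_b}$. Writing $1-\pi_a=\sum_{b\ne a}\pi_b$, the left side becomes
\[
\sum_b\pi_b\ln\frac1{\prod_{a\ne b}(1-\pi_a)}.
\]
The claim follows from $\prod_{a\ne b}(1-\pi_a)\ge1-\sum_{a\ne b}\pi_a=\pi_b$.
\end{proof}

Suppose that all labels of $x$ lie in one cluster of $\cP_j$, where $j\ge1$. Then only the levels below $j$ contribute to $F$. Let $U_1,\dots,U_t$ be the level sets of a map $z$ on $U\subseteq\cV$. Applying Lemma~\ref{lem:ent}(b) to every clique and level, and using~\eqref{eq:ell}, we obtain
\begin{equation}\label{eq:split}
\sum_sF(x;U_s)\le F(x;U)\le\sum_sF(x;U_s)+2^jH(z;U).
\end{equation}

\begin{lemma}\label{lem:time}
At a node $p\in\cP_j$, the best $q$-expansion on a union of blocks is found by one minimum cut. At most $kJ\cM|\cC|$ expansions are applied at $p$.
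\end{lemma}

\begin{proof}
Let $x$ be the current labeling. The children are disjoint sets of labels, so a variable with $x_i\in q$ already has $x_i=x_i^q$ and is unaffected by the move.

Apart from the unary terms, $F$ is a non-negative combination of terms $\phi(n_v)$. Here $v\subseteq p$ is a cluster at a level below $j$, $n_v$ counts the variables of a clique $c$ whose label is in $v$, and $\phi(s)=s\ln(|c|/s)$, with $\phi(0)=0$, is concave. The cluster $v$ is either contained in $q$ or disjoint from it.
\begin{itemize}
\item If $v\subseteq q$, an expansion on $U$ increases $n_v$ by $|U\cap\{i\in c:x_i\notin q,\ x_i^q\in v\}|$.
\item If $v\cap q=\emptyset$, it decreases $n_v$ by $|U\cap\{i\in c:x_i\in v\}|$.
\end{itemize}
In both cases the term is a concave function of a cardinality $|U\cap S|$, so one minimum cut suffices. To restrict $U$ to unions of blocks, contract each block.

Let $x^0$ be the initial labeling at $p$, and let $z$ map each variable to its block. Every labeling $x$ reached at $p$ copies a single child on each block $K$. By~\eqref{eq:split} and the choice of $x^0$,
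\[
F(x)\ge\sum_KF(x;K)\ge\sum_KF(x^0;K)\ge F(x^0)-2^jH(z).
\]
The map $z$ is constant on heavy cliques. By Lemma~\ref{lem:ent}(a), any other clique contributes at most $2^jw_c|c|\le\Lambda\cM$ to $2^jH(z)$. Thus $F$ decreases by at most $\Lambda\cM|\cC|$ in total, and each move decreases it by more than $\Lambda/(kJ)$. If $\Lambda=0$, no move is made.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
There are at most $J|\cC|+1$ thresholds and at most $kJ$ internal nodes, so the running time follows from Lemma~\ref{lem:time}.

Fix $y$, and for each node $p$ let $U_p=\{i:y_i\in p\}$. Consider the run in which $\Lambda$ is the largest value of $2^jw_c$ over the pairs $(j,c)$, $1\le j\le J$, such that $y^{(j-1)}$ is not constant on $c$. If there is no such pair, take $\Lambda=0$. For the maximizing pair, Lemma~\ref{lem:ent}(a) gives $H(y^{(j-1)})\ge w_c$. Hence, by~\eqref{eq:ell},
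\[
\Lambda\le2\Phi(y).
\]
Moreover, $y^{(j-1)}$ is constant on every clique that is heavy at level $j$. So for each $q\in\cP_{j-1}$, the set $U_q$ is a union of level-$j$ blocks.

Let $q$ be a child of $p\in\cP_j$, and let $x'$ be the $q$-expansion of the final labeling $x^p$ on $U_q$. By the stopping rule, $F(x^p)\le F(x')+\Lambda/(kJ)$. Apply~\eqref{eq:split} to the partition of $\cV$ into $U_q$ and its complement, using the lower bound for $x^p$ and the upper bound for $x'$. The terms for the complement cancel, and we get
\begin{equation}\label{eq:local}
F(x^p;U_q)\le F(x^q;U_q)+2^jH(\mathbf 1_{U_q})+\frac{\Lambda}{kJ}.
\end{equation}
A further application of~\eqref{eq:split}, with $q$ ranging over the children of $p$, gives
\begin{equation}\label{eq:merge}
F(x^p;U_p)\le\sum_qF(x^p;U_q)+2^jH(y^{(j-1)};U_p).
\end{equation}
Parts (b) and (c) of Lemma~\ref{lem:ent} give, respectively,
\[
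\sum_{p\in\cP_j}H(y^{(j-1)};U_p)\le H(y^{(j-1)}),\qquad
\sum_{q\in\cP_{j-1}}H(\mathbf 1_{U_q})\le2H(y^{(j-1)}).
\]
Put $S_j=\sum_{p\in\cP_j}F(x^p;U_p)$. Substituting~\eqref{eq:local} in~\eqref{eq:merge} and summing over $p\in\cP_j$, we obtain
\[
S_j\le S_{j-1}+3\cdot2^jH(y^{(j-1)})+\Lambda/J.
\]
Now $S_0=\theta(y)$, and $S_J$ is the value of $F$ at the labeling recorded in this run. Summing over $j$ and using~\eqref{eq:ell} gives $S_J\le\theta(y)+6\Phi(y)+\Lambda\le\theta(y)+8\Phi(y)$.
\end{proof}

\subsection{Parsimonious Labeling: Proof of Theorem~\ref{thm:main}}\label{app:two}

\begin{lemma}\label{lem:dom}
For every hierarchy and every labeling $x$, we have $E(x)\le F(x)$.
\end{lemma}

\begin{proof}
Let $\Gamma=\Gamma(x_c)$ and $N_j=N_j(\Gamma)$. Build a spanning tree of $\Gamma$ from the bottom up. At step $j$, join the parts of $\Gamma$ that lie in different clusters of $\cP_j$ but in the same cluster of $\cP_{j+1}$. This uses $N_j-N_{j+1}$ edges, each shorter than $2^{j+1}$. By~\eqref{eq:sandwich}, \eqref{eq:ell} and Lemma~\ref{lem:ent}(a),
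\[
\delta(\Gamma)\le\sum_{j=0}^{J-1}2^{j+1}(N_j-N_{j+1})=\sum_{j=0}^{J-1}\ell_j(N_j-1)\le\sum_{j=0}^{J-1}\ell_j\frac{h(x^{(j)};c)}{\ln|c|}.
\]
Multiply by $w_c$ and sum over the cliques.
\end{proof}

\begin{lemma}\label{lem:tree}
The partitions sampled by Algorithm~\ref{alg:main} form a hierarchy. For every nonempty $\Gamma\subseteq\cL$,
\[
\Ex\sum_{j=0}^{J-1}\ell_j\ln N_j(\Gamma)\le16\,\dia(\Gamma)\ln k .
\]
\end{lemma}

\begin{proof}
Each cluster of $\cQ_j$ has diameter at most $2R_j<2^j$, which proves the first claim.

Let $\rho=\dia(\Gamma)$ and fix $a\in\Gamma$. Let $A(s)$ be the set of labels within distance $s$ of $a$, which is empty for $s<0$. Put $g(s)=\ln\max(1,|A(s)|)$. Let $n_j$ be the number of clusters of $\cQ_j$ that meet $\Gamma$.

Condition on $R_j$, and write $A^{\pm}=A(R_j\pm\rho)$. Every label of $\Gamma$ is assigned to a label of $A^+$. If $A^-$ is empty, this gives $n_j\le|A^+|$. Otherwise, every label of $A^-$ is within distance $R_j$ of all of $\Gamma$. So $\Gamma$ can be assigned only to the first label of $A^-$ in the random order, and to labels of $A^+\setminus A^-$ that precede it. Therefore
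\[
\Ex[n_j\mid R_j]\le1+\frac{|A^+|-|A^-|}{|A^-|+1}\le\frac{|A^+|}{|A^-|}.
\]
In both cases, Jensen's inequality gives $\Ex[\ln n_j\mid R_j]\le g(R_j+\rho)-g(R_j-\rho)$.

Since $\cP_j$ is a common refinement, $\ln N_j(\Gamma)\le\sum_{i=j}^{J-1}\ln n_i$. The radius $R_i$ is uniform on an interval of length $2^{i-2}$, and these intervals are disjoint. Using~\eqref{eq:ell},
\[
\Ex\sum_j\ell_j\ln N_j(\Gamma)\le\sum_i2^{i+1}\,\Ex\ln n_i\le8\int_{-\infty}^{\infty}\bigl(g(s+\rho)-g(s-\rho)\bigr)\,ds=16\rho\ln k.
\]
The last equality holds because $g$ is non-decreasing from $0$ to $\ln k$.
\end{proof}

\begin{lemma}\label{lem:line}
In polynomial time one can order the labels so that $\delta(\Gamma)\le\sigma(\Gamma)\le4(k-1)\dia(\Gamma)$ for every nonempty $\Gamma$.
\end{lemma}

\begin{proof}
The first inequality holds for every order, by~\eqref{eq:sandwich}. Let $T$ be a minimum spanning tree of $(\cL,d)$. A \emph{$j$-component} is a component of the forest formed by the edges of $T$ of length at most $2^j$. The $(-1)$-components are singletons, and $\cL$ is the only $J$-component.

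We order each $j$-component $K$ inductively. Take a closed walk that traverses every edge of $T[K]$ twice. Concatenate the orders of the $(j-1)$-components in $K$, in the sequence in which the walk first visits their first elements. Let $t(K)$ be the length of the closed tour that visits $K$ in the resulting order. After visiting a $(j-1)$-component, we can return to its first element and then follow the walk to the next one. So the triangle inequality gives
\[
t(K)\le\sum_{K'}t(K')+2\sum_{ab\in T[K]}d(a,b),
\]
where $K'$ ranges over the $(j-1)$-components in $K$. When this recursion is unrolled, an edge with length in $(2^{i-1},2^i]$ contributes at most $2\cdot2^i(j-i+1)\le2^{j+1}$. Thus $t(K)\le(k-1)2^{j+1}$.

Let $|\Gamma|\ge2$, and choose $j$ with $2^{j-1}<\dia(\Gamma)\le2^j$. The path in $T$ between two labels has no edge longer than their distance. Hence $\Gamma$ lies in one $j$-component $K$, which is an interval of the final order. It follows that $\sigma(\Gamma)\le t(K)\le4(k-1)\dia(\Gamma)$.
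\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cM<k$. By Lemma~\ref{lem:dom} and Theorem~\ref{thm:entropy}, $E(\hat x)\le\theta(y)+8\Phi(y)$. By Lemma~\ref{lem:ent}(a), $h(y^{(j)};c)\le|c|\ln N_j(\Gamma(y_c))$. Lemma~\ref{lem:tree} now gives
\[
\Ex\,E(\hat x)\le\theta(y)+128\ln k\sum_c\frac{|c|}{\ln|c|}\,w_c\,\dia(\Gamma(y_c)).
\]
The function $s/\ln s$ is increasing for $s\ge3$, and $2/\ln2<1.06\cdot3/\ln3$. So $|c|/\ln|c|\le1.06\,\cM/\ln\cM$, and the claimed bound follows.

Suppose that $\cM\ge k$. As in~\cite{Ish}, encode $x_i$ by the indicators $z_{ir}$, $1\le r<k$, that $x_i$ comes after $a_r$. Arcs of infinite capacity enforce $z_{ir}\ge z_{i,r+1}$, and the unary potentials are affine in these indicators. Moreover,
\[
\sigma(\Gamma(x_c))=\sum_{r=1}^{k-1}d(a_r,a_{r+1})\,\mathbf 1\Bigl[\,0<\sum_{i\in c}z_{ir}<|c|\,\Bigr].
\]
Each term is a concave function of $\sum_{i\in c}z_{ir}$, so one minimum cut finds the minimizer $\hat x$. By Lemma~\ref{lem:line},
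\[
E(\hat x)\le\theta(y)+\sum_cw_c\,\sigma(\Gamma(y_c))\le\theta(y)+4(k-1)\sum_cw_c\,\dia(\Gamma(y_c)).
\]
The last assertion of the theorem follows by taking $y=x^*$ and using $\dia\le\delta$.
\end{proof}

\subsection{The Lower Bound: Proof of Theorem~\ref{thm:hard}}\label{app:three}

We construct an integrality gap and then convert it into a hardness result. The four external results that we use are stated in Appendix~\ref{app:facts}.

\paragraph{Gap instances.} A \emph{gap instance} consists of the following data, with all probabilities rational:
\begin{itemize}
\item an integer-valued metric on at most $k$ labels, and a finite set $W$ of variables;
\item for each $u\in W$, a distribution $\mu_u$ on labels, whose support $L_u$ is the \emph{list} of $u$;
\item a random clique $c\subseteq W$ of size at most $m$, together with a coupling $\mu_c$ of the distributions $\mu_u$, $u\in c$.
\end{itemize}
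Let $\opt$ be the minimum of $\Ex_c\,\dia(\Gamma(f_c))$ over the labelings $f$ with $f(u)\in L_u$ for all $u$. Let $\lp$ be the expected diameter of the labels drawn from $\mu_c$, averaged over $c$.

Our instances have the following form. The variables are the multisets of $n+1$ labels, and $\mu$ is the law of a uniformly random entry. To draw a clique, take a random multiset $u$ of $n$ labels and an independent random set $e$ of at most $m$ labels, with $\dia(e)\le1$. The clique is $\{u+v:v\in e\}$, where $+$ adds an entry. In the coupling, with probability $n/(n+1)$ all these variables receive the same uniformly random entry of $u$. Otherwise each $u+v$ receives $v$. Thus
\begin{equation}\label{eq:lp}
\lp\le1/(n+1).
\end{equation}

For the rest of the construction, set
\[
n=10^4m^3,\qquad \gamma=m/n=10^{-4}m^{-2}.
\]
Let $b\ge80n^3$ be a multiple of $m$, and take a set $\cL_0$ of $K=b^2$ labels.

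\begin{lemma}\label{lem:expand}
There is an integer-valued metric on $\cL_0$, and a random set $e\subseteq\cL_0$ with $|e|\le m$ and $\dia(e)\le1$, such that:
\begin{enumerate}
\item[(a)] every ball of integer radius $t\ge0$ contains at most $(9m)^t$ labels;
\item[(b)] if the largest class of a coloring of $\cL_0$ has size $(1-\beta)K$, then $e$ is non-monochromatic with probability at least $\beta/20$, and with probability at least $m\beta/4$ if $\beta\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take eight independent, uniformly random partitions of $\cL_0$ into parts of size $m$. We claim that with positive probability, every set $S$ of size $s\le\gamma K$ meets at least $4s$ of the $8K/m$ parts in exactly one element.

In each partition, reveal the parts of the elements of $S$ one at a time. Call a step a collision if its part contains an element revealed earlier. Given the past, a step is a collision with probability at most $(s-1)(m-1)/(K-s+1)\le2sm/K$. A part with $r\ge2$ elements of $S$ causes $r-1\ge r/2$ collisions. So if $S$ violates the claim, at least $2s$ of the $8s$ steps are collisions. The probability that some $S$ does so is at most
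\[
\sum_{1\le s\le\gamma K}\Bigl(\frac{\mathrm{e}K}{s}\Bigr)^{s}2^{8s}\Bigl(\frac{2sm}{K}\Bigr)^{2s}\le\sum_{s\ge1}(1024\,\mathrm{e}\,m^2\gamma)^s<1.
\]
Fix partitions that satisfy the claim.

Place the $8$-regular graph of Fact~\ref{fact:gg} on $\cL_0$. With probability $1/2$, let $e$ be a uniformly random part. Otherwise, let $e$ consist of a uniformly random vertex and a uniformly random neighbor of it. Call two labels adjacent if they lie in a common possible value of $e$, and take the shortest path metric. The adjacency graph is connected and has degrees at most $8m$, which proves (a).

Let the color classes have densities $\beta_a$. By the eigenvalue bound, a random edge is non-monochromatic with probability at least
\[
\bigl(1-5\sqrt2/8\bigr)\sum_a\beta_a(1-\beta_a)\ge\beta/10.
\]
If $\beta\le\gamma$, apply the claim to the complement of the largest class. A random part is then non-monochromatic with probability at least $4\beta K/(8K/m)=m\beta/2$. Halving these two bounds gives (b).
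\end{proof}

\begin{lemma}\label{lem:gap}
Use the metric and the set $e$ of Lemma~\ref{lem:expand}, and let $u$ consist of $n$ independent uniform labels $u_1,\dots,u_n$. The resulting gap instance has
\[
\opt\ge\frac{m\ln b}{160\,n\ln(9m)}.
\]
\end{lemma}

\begin{proof}
Let $f$ assign to each multiset of size $n+1$ one of its entries. For each $u$, define a coloring of $\cL_0$ by
\[
\chi_u(v)=\begin{cases}f(u+v)&\text{if }f(u+v)\in u,\\ \star&\text{otherwise.}\end{cases}
\]
In the second case, $f(u+v)=v$ and $v\notin u$. Let $1-\beta(u)$ be the density of the largest color class. Call $u$ \emph{stable} if $\beta(u)\le\gamma$; it then has a unique majority color. Let $P$ be the probability, over $u$ and $e$, that $e$ is non-monochromatic under $\chi_u$. We first show that
\begin{equation}\label{eq:P}
P\ge\frac{m}{80n}.
\end{equation}

If $u$ is unstable with probability at least $1/4$, then Lemma~\ref{lem:expand}(b) gives $P\ge\gamma/80$, which is~\eqref{eq:P}. So assume that $u$ is stable with probability at least $3/4$.

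For uniform $v$, the $n+1$ entries of $u+v$ are exchangeable, and at most one of them is the only occurrence of $f(u+v)$. Hence $\Pr[\chi_u(v)=\star]\le1/(n+1)$. It follows that $u$ is stable with majority color $\star$ with probability at most $2/(n+1)$. Also, $u$ has a repeated entry with probability at most $n^2/K$. So with probability at least $1/2$, the multiset $u$ is stable, its entries are distinct, and its majority color is one of them.

For a multiset $z$ of size $n-1$, define
\[
T_z=\{a\notin z:\ z+a\text{ is stable with majority color }a\},\qquad \tau_z=|T_z|/K.
\]
Let $\tau=\Ex\,\tau_z$, where $z$ has independent uniform entries. The $n$ events $\{u_i\in T_{u-u_i}\}$ are disjoint, and each has probability $\tau$. Their union contains the event in the previous paragraph, so $\tau\ge1/(2n)$.

If $a\in T_z$, then $\beta(z+a)=\Pr_{a'}[f(z+a+a')\ne a]$ for uniform $a'$. For distinct $a,a'\in T_z$, the label $f(z+a+a')$ differs from at least one of $a$ and $a'$. Therefore, for independent uniform $a$ and $a'$,
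\begin{align*}
\Ex\bigl[\beta(u)\mathbf 1_{u\text{ stable}}\bigr]
&\ge n\Pr[\,a\in T_z,\ f(z+a+a')\ne a\,]\\
&\ge\frac n2\,\Ex\Bigl[\tau_z^2-\frac{\tau_z}K\Bigr]\ge\frac n2\,\tau\Bigl(\tau-\frac1K\Bigr)\ge\frac1{16n}.
\end{align*}
The last step uses $K\ge4n$. Lemma~\ref{lem:expand}(b) gives $P\ge m/(64n)$, which completes the proof of~\eqref{eq:P}.

Now let $t=\lfloor\ln b/\ln(9m)\rfloor$. By Lemma~\ref{lem:expand}(a), a ball of radius $t$ has density at most $1/b$. Consider the pairs $(u_i,u_{i'})$ with $i<i'$ and the pairs $(u_i,v)$ with $v\in e$. There are at most $n^2$ of them. So all of them are at distance at least $t+1$, except with probability at most $n^2/b\le m/(160n)$.

If $e$ is non-monochromatic under $\chi_u$, then the labels of the clique include an entry of $u$, together with either a different entry of $u$ or an element of $e$. By~\eqref{eq:P}, the clique therefore has diameter at least $t+1$ with probability at least $m/(160n)$.
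\end{proof}

The next lemma adapts the reductions of~\cite{MNRS,EVW}. We give a proof because the result of~\cite{EVW} assumes that a not-equal predicate is available, whereas all our cliques must use the same diversity.

\begin{lemma}\label{lem:reduce}
Assume the Unique Games Conjecture. If a gap instance has $\opt>B\cdot\lp$ with $B\ge1$, then it is NP-hard to approximate parsimonious labeling within a factor $B$, for the diameter diversity of its metric, non-negative unary potentials, and cliques of size at most $m$.
\end{lemma}

\begin{proof}
Let $D$ be the diameter of the metric, so that $\opt\le D$. We will choose an integer $s\ge2$, then $\kappa>0$, and finally $\eta>0$. Put $\rho=1-2/s^2$. Let $\tau$ and $\Delta$ be given by Fact~\ref{fact:moo} for $\rho$, $\kappa$ and all the spaces $(L_u,\mu_u)$.

\medskip\noindent\emph{Construction.} Take a unique game from Fact~\ref{fact:ug}, with error $\eta$ and alphabet $[R]$. A random vertex $p$ means the left endpoint of a uniformly random constraint. A random constraint $(q,\pi)$ at $p$ is uniform among the constraints at $p$. For a vector $z$ indexed by $[R]$, write $(z\circ\pi)_r=z_{\pi(r)}$.

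The variables are the triples $(u,q,z)$, where $u\in W$, $q$ is a right vertex, and $z\in L_u^R$. The unary potential of such a variable is $0$ on $L_u$ and $D$ elsewhere. There are two kinds of cliques. Each outcome of the experiments below is weighted by its probability times the stated total weight, and cliques with only one distinct variable are discarded.
\begin{itemize}
\item \emph{Main cliques}, of total weight $1$. Choose $p$, a clique $c$ of the gap instance, and vectors $(z^u)_{u\in c}$ whose $R$ coordinates are independent samples from $\mu_c$. Choose independent constraints $(q_u,\pi_u)$ at $p$. The clique is $\{(u,q_u,z^u\circ\pi_u):u\in c\}$.
\item \emph{Noise cliques}, of total weight $sD$ for each $u\in W$. Choose $p$ and $z\sim\mu_u^R$. Obtain $z'$ by resampling each coordinate of $z$ independently with probability $1-\rho$. Choose independent constraints $(q,\pi)$ and $(q',\pi')$ at $p$. The clique is $\{(u,q,z\circ\pi),(u,q',z'\circ\pi')\}$.
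\end{itemize}
All parameters are constants, so the construction has polynomial size.

\medskip\noindent\emph{Completeness.} Suppose that an assignment $\alpha$ satisfies a $1-\eta$ fraction of the constraints. Give $(u,q,z)$ the label $z_{\alpha(q)}$. If all the constraints sampled for a clique are satisfied, then all its variables read coordinate $\alpha(p)$ of the sampled vectors. So the energy is at most
\begin{equation}\label{eq:yes}
\lp+m\eta D+sD^2|W|\,(2/s^2+2\eta).
\end{equation}

\medskip\noindent\emph{Soundness.} Suppose that no assignment satisfies more than an $\eta$ fraction of the constraints. A labeling that violates a list has energy at least $D\ge\opt$, so consider one that respects the lists. Let $f_{q,u,a}(z)$ be the indicator that $(u,q,z)$ has label $a$, and define
\[
g_{p,u,a}(z)=\Ex_{(q,\pi)\text{ at }p}\,f_{q,u,a}(z\circ\pi).
\]
Call $p$ \emph{influential} if $\mathrm{Inf}_r^{\le\Delta}(g_{p,u,a})>\tau$ for some $u$, $a$ and $r$. Assign such an $r$ to $p$. Low-degree influence is a convex functional with values in $[0,1]$ on these functions. So for at least a $\tau/2$ fraction of the constraints at $p$, we have $\mathrm{Inf}_{\pi^{-1}(r)}^{\le\Delta}(f_{q,u,a})\ge\tau/2$.

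The degree-$\Delta$ influences of a $[0,1]$-valued function sum to at most $\Delta$. Hence each $q$ has at most $2\Delta|W|k/\tau$ coordinates with influence at least $\tau/2$ in some $f_{q,u,a}$. Assign one of them to $q$ uniformly at random, if there is one. The expected fraction of satisfied constraints is at most $\eta$, and so
\[
\Pr[p\text{ is influential}]\le4\Delta|W|k\eta/\tau^2.
\]

Fix a vertex $p$ that is not influential. Write $\beta_{u,a}=\Ex\,g_{p,u,a}$ and $\epsilon_u=1-\max_a\beta_{u,a}$. We need the following estimate for the function $G_\rho$ of Fact~\ref{fact:moo}:
\begin{equation}\label{eq:gauss}
\beta-G_\rho(\beta)\ge\beta(1-\beta)/s.
\end{equation}
It follows from the rotation argument of Kindler and O'Donnell~\cite{KO}. Let $X,Y$ be independent standard Gaussians, let $\omega$ be a right angle divided by $s$, and put $X_j=X\cos j\omega+Y\sin j\omega$. For $0<\beta<1$, choose $t$ with $\Pr[X\le t]=\beta$. Then
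\[
\beta(1-\beta)=\Pr[X_0\le t<X_s]\le\sum_{j<s}\Pr[X_j\le t<X_{j+1}]=s\bigl(\beta-G_{\cos\omega}(\beta)\bigr).
\]
Since $\rho\le\cos\omega$ and $G_\rho$ is non-decreasing in $\rho$, this proves~\eqref{eq:gauss}. The cases $\beta\in\{0,1\}$ are trivial.

Given $p$, the two labels of a noise clique for $u$ differ with probability
\[
\sum_a\bigl(\beta_{u,a}-\Ex[g_{p,u,a}(z)g_{p,u,a}(z')]\bigr)\ge\frac1s\sum_a\beta_{u,a}(1-\beta_{u,a})-k\kappa\ge\frac{\epsilon_u}s-k\kappa,
\]
by Fact~\ref{fact:moo} and~\eqref{eq:gauss}. Distinct labels are at distance at least $1$. So, given $p$, the noise cliques cost at least $D\sum_u\epsilon_u-sD|W|k\kappa$.

Let $y(u)\in L_u$ maximize $\beta_{u,a}$ over $a$. Given $p$ and $c$, the variable of a main clique that corresponds to $u\in c$ has a label other than $y(u)$ with probability $\epsilon_u$. The labeling $y$ costs at least $\opt$ in the gap instance. So, given $p$, the main cliques cost at least $\opt-D\sum_u\epsilon_u$. Adding the two estimates and averaging over $p$, the energy is at least
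\begin{equation}\label{eq:no}
\bigl(1-4\Delta|W|k\eta/\tau^2\bigr)\bigl(\opt-sD|W|k\kappa\bigr),
\end{equation}
provided that both factors are non-negative.

Choose $s$ large, then $\kappa$ small, and then $\eta$ small. This makes~\eqref{eq:yes} arbitrarily close to $\lp$ and~\eqref{eq:no} arbitrarily close to $\opt$. A $B$-approximation therefore distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:reduce}, it suffices to find a gap instance with $\opt>B\cdot\lp$. An instance with fewer than $k$ labels can be padded with distant labels that belong to no list.

Suppose first that $B<m-1$. Take the uniform metric on $m$ labels, let $e$ be the set of all these labels, and let $u$ be uniform among the multisets of a large size $n'$. By Fact~\ref{fact:mv} and~\eqref{eq:lp}, $\opt\ge(m-1)/(n'+m-1)$ and $\lp\le1/(n'+1)$. This suffices when $n'$ is large.

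Otherwise $m-1\le B<m\ln k/(3200\ln m)$. Since $m-1\ge m/2$, this forces $k>m^{1600}$. On the other hand, $80n^3=8\cdot10^{13}m^9\le m^{56}$. Let $b$ be the largest multiple of $m$ that is at most $\sqrt k$. Then $b\ge80n^3$ and $b\ge\sqrt k/2\ge k^{1/4}$. Also $\ln(9m)\le5\ln m$. Lemma~\ref{lem:gap} and~\eqref{eq:lp} give
\[
\opt\ge\frac{m\ln k}{3200\,n\ln m}>\frac Bn\ge B\cdot\lp.\qedhere
\]
\end{proof}

\subsection{Results Used in the Lower Bound}\label{app:facts}

\begin{fact}[Margulis, Gabber and Galil; see {\cite[Theorem~8.2]{HLW}}]\label{fact:gg}
For every positive integer $b$, there is an $8$-regular multigraph on $b^2$ vertices, with loops allowed, whose second largest adjacency eigenvalue is at most $5\sqrt2$.
\end{fact}

\begin{fact}[{\cite[Proposition~1]{MV2}}]\label{fact:mv}
Let $f$ assign to each multiset of size $n+1$ over $m\ge2$ labels one of its entries. Then $v\mapsto f(u+v)$ is non-constant for at least a fraction $(m-1)/(n+m-1)$ of the multisets $u$ of size $n$.
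\end{fact}

\begin{fact}[{\cite[Theorem~4.4]{MOO}}]\label{fact:moo}
Let $(\Omega,\mu)$ be a finite probability space with full support, let $0\le\rho<1$, and let $\kappa>0$. There are $\tau,\Delta>0$ such that the following holds for all $R$. If $g:\Omega^R\to[0,1]$ has mean $\beta$ and $\mathrm{Inf}_r^{\le\Delta}(g)\le\tau$ for every $r$, then
\[
\Ex[g(z)g(z')]\le G_\rho(\beta)+\kappa.
\]
Here $z\sim\mu^R$, and $z'$ is obtained by resampling each coordinate independently with probability $1-\rho$. The influence $\mathrm{Inf}_r^{\le\Delta}(g)$ is the sum of the squared norms of the Efron--Stein components $g_S$ with $r\in S$ and $|S|\le\Delta$. Finally, $G_\rho(\beta)=\Pr[X\le t,\,X'\le t]$, where $X,X'$ are standard jointly Gaussian variables with correlation $\rho$ and $\Pr[X\le t]=\beta$.
\end{fact}

\begin{fact}[Unique Games Conjecture~\cite{Khot}; {\cite[Theorem~1.1]{UG}}]\label{fact:ug}
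A unique game is a bipartite graph whose edges $(p,q)$ carry permutations $\pi$ of $[R]$. An assignment $\alpha$ satisfies an edge if $\alpha(p)=\pi(\alpha(q))$. For every $0<\eta<1/2$, there is an $R$ for which it is NP-hard to distinguish games in which some assignment satisfies at least a $1-\eta$ fraction of the edges from games in which none satisfies more than an $\eta$ fraction.
\end{fact}

\begin{thebibliography}{99}\small
\bibitem{BV} S.~Bandyapadhyay and K.~Varadarajan. Approximate clustering via metric partitioning. arXiv:1507.02222, 2015.
\bibitem{BVZ} Y.~Boykov, O.~Veksler, and R.~Zabih. Fast approximate energy minimization via graph cuts. \emph{PAMI}, 2001.
\bibitem{BT} D.~Bryant and P.~F. Tupper. Hyperconvexity and tight-span theory for diversities. \emph{Advances in Mathematics}, 2012.
\bibitem{CKR} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
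\bibitem{Delong} A.~Delong, L.~Gorelick, O.~Veksler, and Y.~Boykov. Minimizing energies with hierarchical costs. \emph{IJCV}, 2012.
\bibitem{DK} P.~K. Dokania and M.~P. Kumar. Parsimonious labeling. In \emph{ICCV}, 2015. arXiv:1507.01208.
\bibitem{EV} A.~Ene and J.~Vondr\'ak. Hardness of submodular cost allocation: Lattice matching and a simplex coloring conjecture. In \emph{APPROX}, 2014.
\bibitem{EVW} A.~Ene, J.~Vondr\'ak, and Y.~Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In \emph{SODA}, 2013. arXiv:1503.03905.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In \emph{STOC}, 2003.
\bibitem{Filtser} A.~Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447, 2020.
\bibitem{GSD} R.~Gupta, S.~Sarawagi, and A.~A. Diwan. Generalized collective inference with symmetric clique potentials. arXiv:0907.0589, 2009.
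\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 2006.
\bibitem{Ish} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{PAMI}, 2003.
\bibitem{JS} A.~D. Jozefiak and F.~B. Shepherd. Diversity embeddings and the hypergraph sparsest cut. arXiv:2303.04199, 2023.
\bibitem{KKMR} H.~Karloff, S.~Khot, A.~Mehta, and Y.~Rabani. On earthmover distance, metric labeling, and 0-extension. In \emph{STOC}, 2006.
\bibitem{KMSV} S.~Khanna, R.~Motwani, M.~Sudan, and U.~Vazirani. On syntactic versus computational views of approximability. \emph{SIAM J. Computing}, 1998.
\bibitem{Khot} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.
\bibitem{KO} G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. In \emph{CCC}, 2012.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{JACM}, 2002.
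\bibitem{P3} P.~Kohli, M.~P. Kumar, and P.~Torr. $P^3$ \& beyond: Solving energies with higher order cliques. In \emph{CVPR}, 2007.
\bibitem{Robust} P.~Kohli, L.~Ladick\'y, and P.~Torr. Robust higher order potentials for enforcing label consistency. In \emph{CVPR}, 2008.
\bibitem{KK} M.~P. Kumar and D.~Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In \emph{UAI}, 2009.
\bibitem{LSA} F.~Lad, G.~Sanfilippo, and G.~Agr\`o. Extropy: Complementary dual of entropy. \emph{Statistical Science}, 2015.
\bibitem{MNRS} R.~Manokaran, J.~Naor, P.~Raghavendra, and R.~Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In \emph{STOC}, 2008.
\bibitem{Mat} J.~Matou\v{s}ek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. \emph{Comment. Math. Univ. Carolinae}, 1990.
\bibitem{MV} M.~Mirzakhani and J.~Vondr\'ak. Sperner's colorings, hypergraph labeling problems and fair division. In \emph{SODA}, 2015.
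\bibitem{MV2} M.~Mirzakhani and J.~Vondr\'ak. Sperner's colorings and optimal partitioning of the simplex. arXiv:1611.08339, 2016.
\bibitem{MOO} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics}, 2010.
\bibitem{UG} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
\bibitem{PK} P.~Pansari and M.~P. Kumar. Truncated max-of-convex models. In \emph{CVPR}, 2017.
\end{thebibliography}

\end{document}
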